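# GRADIENT REGULARITY AT A CONCAVE KINK FOR NONCONVEX UNIFORMLY PARABOLIC HJB COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem $\min\{u_t-H[u],\,u-\psi\}=0$, where $H$ is a uniformly elliptic Bellman or Isaacs operator with continuous coefficients and $\psi$ is the minimum of two $C^{1+\gamma}$ functions. We prove that, in the interior, $Du$ is Hölder continuous up to a transversal kink of $\psi$ from either side. No convexity of $H$ is assumed. In particular, the $C^{1,\alpha}$ theorem for the fully nonlinear thin obstacle problem, known for convex operators, holds for all uniformly elliptic operators, in both the elliptic and the parabolic case.

The estimate is uniform in the mesh for nondegenerate, monotone, nearest-neighbour implicit schemes when the kink is a mesh hyperplane. For these schemes, convergence of the values implies locally uniform convergence of the difference quotients, including those at the kink. This remains true with a power penalty $\lambda[\cdot]_+^{1/k}$ if $\lambda^kh^{k+1}\to\infty$, where $h$ is the mesh size. Examples show that this condition is sharp, that the Hölder exponent must depend on the ellipticity, and that the estimate fails for a minimum of three functions.

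**Key words:** *HJB complementarity problem; Isaacs equation; Thin obstacle problem; Uncertain volatility; Power penalty method*

**Mathematics Subject Classification:** *35R35, 35B65, 35K55, 65M12, 91G60*

## 1 Introduction

Optimal stopping under model uncertainty leads to complementarity problems of the form

$$\min\{u_t-H[u],\;u-\psi\}=0,\qquad H[u]=\inf_{q_1}\sup_{q_2}\big\{\operatorname{tr}(a^qD^2u)+b^q\cdot Du-c^qu+f^q\big\},\tag{1.1}$$

where $q=(q_1,q_2)$ is a pair of controls, $t$ is the time to expiry, and the data depend on $z=(x,t)\in\mathbb R^d\times\mathbb R$. For instance, the buyer's price of an American butterfly on a basket $n\cdot x$, $n\neq0$, satisfies (1.1) on $(0,\infty)^d\times(0,T]$ with

$$H[u]=\min_{\Sigma\in\mathcal S}\frac12\sum_{i,j}\Sigma_{ij}x_ix_ju_{ij}+c\,x\cdot Du-cu,\qquad \psi=\big[\min\{n\cdot x-E_1,\;E_2-n\cdot x\}\big]_+ .\tag{1.2}$$

Here $\mathcal S$ is a compact set of positive definite covariance matrices, $c\ge0$ is the interest rate and $E_1<E_2$ are the outer strikes.

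To discretize (1.1), take the mesh $h\mathbb Z^d\times\tau\mathbb Z$ and the stencil $\Xi=\{-1,0,1\}^d\setminus\{0\}$, and put

$$D_\xi U=\frac{U(x+h\xi,t)-U(x,t)}h,\qquad \Delta_\xi U=\frac{D_\xi U+D_{-\xi}U}h,\qquad \partial_\tau U=\frac{U(x,t)-U(x,t-\tau)}\tau .$$

**Problem 1.1.** Find a mesh function $U$ such that

$$\min\{\partial_\tau U-H_h[U],\;U-\psi\}=0,\qquad H_h[U]=\inf_{q_1}\sup_{q_2}\Big\{\sum_{\xi\in\Xi}(a^q_\xi\Delta_\xi U+b^q_\xi D_\xi U)-c^qU+f^q\Big\}.$$

If $q_2$ is absent, each time step is, after a change of sign, the discrete HJB complementarity problem of Zhang, Yang and Wang [22]. They prove an $O(\lambda^{-k})$ power penalty error on a fixed mesh, and they compute the price and Greeks of (1.2) for $d=1$. Hedging uses the delta $Du$, which an error bound for prices does not control. We ask whether the delta is well behaved at the peak of the payoff, and whether computed deltas converge there.

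Near the peak the exercise region may be a proper subset of a hyperplane, so the first question contains the thin obstacle (Signorini) problem. For linear operators, one-sided $C^{1,\alpha}$ regularity goes back to Caffarelli [5] and Uraltseva [19], and the optimal exponent for the Laplacian is $1/2$ [2]. For fully nonlinear operators it was proved by Milakis and Silvestre [16] under a symmetry condition, by Fernández-Real [10] without symmetry, and by Chatzigeorgiou [8] in the parabolic case. Finer results are in [9, 18].

All these nonlinear results assume that the operator is *convex*, which makes the solution semiconvex along the kink. In (1.2), however, the controller opposes the stopper and $H$ is concave. For general operators semiconvexity is false, as one sees by adding a dummy variable to the singular solutions of [17]. To our knowledge, no $C^1$ estimate was available in either case. Kinked American payoffs in the linear one-factor model are analysed in [11, 14], and a different nonconvex free boundary problem in [21].

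We remove the convexity assumption (Theorem 3.4 and Corollary 3.5). The underlying estimate, Theorem 3.3, also holds for Problem 1.1, with no relation between $h$ and $\tau$. It yields the convergence of computed deltas (Theorem 4.2).

The main step is Lemma 3.1, which uses only first differences along the kink. This is in the spirit of the arguments for divergence form equations in [1, 19]. The iteration follows Caffarelli's compactness method [6], stopped at the mesh scale as in Avellaneda and Lin [3]. The discrete part of Lemma 2.2 adapts the doubling argument of Ishii and Lions [12].

We write $x=(x',x_d)$, $\Pi=\{x_d=0\}$, $Q_r(z)=B_r(x)\times(t-r^2,t]$, $Q_r=Q_r(0)$ and $Q_r^-=B_r\times(-3r^2,-2r^2]$. The parabolic distance is $\rho((x,t),(y,s))=|x-y|+|t-s|^{1/2}$. The supremum norm on $E$ is $\|\cdot\|_E$, taken over nodes for mesh functions. Affine functions depend on $x$ only. Solutions of differential equations are continuous viscosity solutions. A scheme holds in a set if it holds at the nodes whose stencil lies in that set.

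We assume the following in $Q_1$, with $\nu,\gamma\in(0,1]$ and $K\ge1$.

**(A)** We have $\nu I\le a^q\le\nu^{-1}I$, $|b^q|\le K$, $0\le c^q\le K$, $\operatorname{osc}f^q\le K$ and $|H[0]|\le K$. The coefficients are continuous uniformly in $q$, and the $a^q$ have a modulus of continuity $\omega$.

For Problem 1.1 we also require $a^q=\sum a^q_\xi\xi\xi^\top$ and $b^q=\sum b^q_\xi\xi$, where $a_\xi^q\ge0$, $a^q_{e_i}\ge\nu$, $0\le b^q_\xi\le K$, and the $a^q_\xi$ have modulus $\omega$.

**(B)** We have $\psi=\min\{\psi_1,\psi_2\}$, where $|D\psi_i|\le K$ and, for $z=(x,t)$ and $z'=(y,s)$,
$$|\psi_i(z')-\psi_i(z)-D\psi_i(z)\cdot(y-x)|\le K\rho(z,z')^{1+\gamma}.$$

For Problem 1.1 we also require $\psi=\psi_1$ on $\{x_d\ge0\}$ and $\psi=\psi_2$ on $\{x_d\le0\}$.

**Remark 1.2.** Let $\mathcal M^+(X)$ and $\mathcal M^-(X)$ be the maximum and minimum of $\operatorname{tr}(aX)$ over $\nu I\le a\le\nu^{-1}I$. Assumption (A) covers every $H[u]=F(D^2u)$ with

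$$F(0)=0,\qquad \mathcal M^-(X-Y)\le F(X)-F(Y)\le\mathcal M^+(X-Y),\tag{1.3}$$

since $F(X)=\inf_Y\sup_a\{\operatorname{tr}(a(X-Y))+F(Y)\}$. Elliptic problems are included as time-independent ones.

## 2 Compactness Approach

We use three known facts, none of which requires convexity. See [20], and also [15] for (F1) and (F2), and [7] for the time derivative in (F3). Put $\langle w\rangle_{p,E}=(|E|^{-1}\int_Ew^p)^{1/p}$. The constants depend only on $d$, $\nu$ and, in (F2), on $p$.

**(F1)** There is $p_0>0$ such that, if $r\le1$, $\eta\ge0$, $w\ge0$ and $w_t-\mathcal M^-(D^2w)+|Dw|\ge-\eta$ in $Q_{2r}$, then $\langle w\rangle_{p_0,Q_r^-}\le C(\inf_{Q_r}w+\eta r^2)$.

**(F2)** If $w\ge0$ and $w_t\le\mathcal M^+(D^2w)$ in $Q_r$, then $\sup_{Q_{r/2}}w\le C\langle w\rangle_{p,Q_r}$ for every $p>0$.

**(F3)** Let $F$ satisfy (1.3). A subsolution minus a supersolution of
$$v_t=F(D^2v)\tag{2.1}$$
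satisfies $w_t\le\mathcal M^+(D^2w)$. A solution in $Q_r$ is $C^1$ in $x$ and locally Lipschitz in $t$, and $r|Dv|+r^2|v_t|\le C\|v\|_{Q_r}$ in $Q_{r/2}$.

Rescaling will produce problems of the following kind. Let $\|b\|$ denote the supremum of the $|b^q|$, or of the $b^q_\xi$ on a mesh.

**Definition 2.1.** Problem (1.1) or Problem 1.1 is *$\delta$-flat* in a cylinder if the ellipticity and sign conditions of (A) hold, $c^q=0$, and $\operatorname{osc}a^q$, $\operatorname{osc}f^q$, $\|b\|$ and $|H[0]|$ are at most $\delta$. On a mesh we also require $\operatorname{osc}a^q_\xi,\,h,\,\tau\le\delta$.

Subtracting an affine function $\ell$ from the solution and the obstacle increases $\delta$ by at most $C\|b\||D\ell|$. We begin with equicontinuity.

**Lemma 2.2.** *Let $O\subset\mathbb R^d$ be open, let $E$ be a compact subset of $Q=O\times(-T,0]$, and let $M\ge1$. There are $C,\sigma,\delta_0>0$ with the following property. Suppose that $u$ solves a $\delta$-flat problem in $Q$, $\delta\le\delta_0$, $|u|\le M$, and $\|\psi-g\|_Q\le\delta$ for an $M$-Lipschitz function $g(x)$. Then*
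$$|u(z)-u(z')|\le C(|z-z'|^\sigma+\delta)\quad\text{on }E.$$

*Proof.* Consider first (1.1). Let $m_1,m_2$ be the infimum and supremum of $u$ over $Q_{2r}(z)$, and let $o=m_2-m_1$. In this cylinder $\psi\le m_1+4Mr+2\delta$.

If $o>8Mr+4\delta$, the equation holds where $u>m_1+o/2$. Then (F1) applies to both $u-m_1$ and $\min\{m_2-u,o/2\}$, and one of them is at least $o/2$ on half of $z+Q_r^-$. In all cases, therefore,
$$\operatorname{osc}_{Q_r(z)}u\le(1-c_0)\operatorname{osc}_{Q_{2r}(z)}u+C(r+\delta)$$
with $c_0>0$. Iteration gives the claim.

For Problem 1.1 let $\varphi=S^{1/2}$, where $S(y)=\sum_l(y_l^2+\epsilon^2|y|^2)^{1/2}$ and $\epsilon=\epsilon(d)$ is small. If $0\ne y\in h\mathbb Z^d$ and $|y_i|=\max_l|y_l|$, then

$$|D_\xi\varphi(y)|\le C|y|^{-1/2},\qquad|\Delta_\xi\varphi(y)|\le C|y|^{-3/2},\qquad\Delta_{e_i}\varphi(y)\le-c_1|y|^{-3/2}\tag{2.2}$$

with $c_1>0$. By homogeneity it suffices to check this for $h=1$, and the first two bounds are clear. On the cone $2|y_i|\ge\max_l|y_l|$ we have $|\partial_iS|\ge1/2$ and $\partial_{ii}S\le C\epsilon/|y|$. Thus $\partial_{ii}\varphi$ is at most a negative multiple of $|y|^{-3/2}$ there, which proves the third bound when $|y_i|\ge2$. At the finitely many remaining points, $\Delta_{e_i}\varphi<0$ for $\epsilon=0$, and hence for small $\epsilon$.

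Fix a node $\bar z=(\bar x,\bar t)$ with $Q_{2R}(\bar z)\subset Q$ and $R\le1/2$. Put $\mu=2M/R^2$, and for $L\ge M$ maximize
$$u(x,t)-u(y,t)-L\varphi(x-y)-\mu\big(|x-\bar x|^2+|y-\bar x|^2+\bar t-t\big)$$
over pairs of nodes of $Q_{2R}(\bar z)$. Suppose that the maximum exceeds $2\delta$. Then both nodes lie in $Q_R(\bar z)$, $x\ne y$, and $u(x,t)>\psi(x,t)$. So the equation holds at $(x,t)$, and the supersolution inequality holds at $(y,t)$.

Write $X_\xi=\Delta_\xi u(x,t)$ and $Y_\xi=\Delta_\xi u(y,t)$. Moving the nodes together or separately, we find
$$X_\xi-Y_\xi\le C\mu,\qquad \max\{X_\xi,-Y_\xi\}\le L\Delta_\xi\varphi(x-y)+C\mu,$$
$$\max\{D_\xi u(x,t),-D_\xi u(y,t)\}\le CL|x-y|^{-1/2}+C\mu,\qquad \partial_\tau u(x,t)-\partial_\tau u(y,t)\ge-\mu .$$
Subtract the two relations of the scheme, and use (2.2) together with
$$aX-a'Y\le\min\{a,a'\}(X-Y)+|a-a'|\max\{X,-Y,0\}.$$
This gives
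$$-\mu\le(C\delta-2\nu c_1)L|x-y|^{-3/2}+C\mu,$$
which is impossible for small $\delta$ and large $L$. Consequently $|u(x,\bar t)-u(\bar z)|\le C|x-\bar x|^{1/2}+2\delta$.

Finally, for $0<\kappa<1$, $t\ge\bar t$ and $|x-\bar x|\le R$, consider
$$u(\bar z)\pm\big[2\delta+C\kappa+C\kappa^{-3}\big(|x-\bar x|^2+C'(t-\bar t)\big)\big].$$
For large $C,C'$, these are a strict supersolution lying above $\psi$ and a strict subsolution. They enclose $u$ initially and on the lateral boundary, hence throughout. Taking $\kappa=(t-\bar t)^{1/4}$ completes the proof. □

The next lemma identifies the limits.

**Lemma 2.3.** *Let $u_j$ be uniformly bounded solutions of $\delta_j$-flat problems in $Q$, with $\delta_j\to0$ and $\|\psi_j-g_j\|_Q\le\delta_j$.*

*(i) If the $g_j(x)$ are uniformly Lipschitz, a subsequence converges locally uniformly to a continuous supersolution $v$ of (2.1), for some $F$ satisfying (1.3). The equation holds in any open set where $u_j>\psi_j$ for large $j$.*

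*(ii) If the $g_j$ are affine, with arbitrary slopes, a subsequence converges locally uniformly to a solution of (2.1).*

*Proof.* The operators $F_j(X)=\inf\sup\{\operatorname{tr}(a_j^qX)+f_j^q\}$, frozen at a point of $Q$, are uniformly Lipschitz, and $F_j(0)\to0$. Let $F$ be a subsequential limit. Part (i) follows from Lemma 2.2 and the usual stability argument for viscosity solutions and monotone schemes [4].

Part (ii) is local. The $g_j$ are bounded above, so along a subsequence they either converge to an affine $g$ or tend to $-\infty$ locally uniformly. In the second case there is eventually no contact, and we apply (i) with a low constant obstacle.

In the first case, (i) gives $v\ge g$ and the equation in $\{v>g\}$. Where $v=g$, a test function $\phi$ touching $v$ from above also touches $g$. Therefore $\phi_t\le0\le F(D^2\phi)$. □

We also need barriers at the kink. In the following lemma, sub- and supersolutions refer to the equation or scheme without obstacle.

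**Lemma 2.4.** *For each $M\ge1$ there are $L,\delta_0>0$ with the following property. Let the operator be $\delta_0$-flat in $Q_{3/4}$, let $J,\eta\ge0$ with $J\|b\|\le\delta_0$, and suppose that $v=u+J|x_d|$ satisfies $|v|\le M$.*

*(i) If $u$ is a supersolution and $u\ge-\eta$ on $\Pi$, then $v\ge-L|x_d|-\eta$ in $Q_{1/2}$.*

*(ii) If $J\ge L$ and $u$ is a subsolution wherever $v>M|x_d|+\eta$, then $v\le L|x_d|+\eta$ in $Q_{1/2}$.*

*Proof.* Fix $\bar z\in Q_{1/2}$, and for $t\le\bar t$ put
$$\Phi=64M\big(|x'-\bar x'|^2+\bar t-t\big)+L\big(|x_d|-x_d^2\big).$$
If $L\ge10M$, then in $Q_{3/4}$ we have $\Phi\ge M|x_d|$, and $\Phi\ge M$ outside
$$D=\{|x'-\bar x'|<1/8,\ |x_d|<1/8,\ \bar t-t<1/64\}.$$

On the two sides of $\Pi$, the function $\Phi-J|x_d|$ equals polynomials $P_\pm$. Their residuals in the equation or scheme are at least $2\nu L-CM-C\delta_0L$. This is positive for large $L$ and small $\delta_0$. In the same way, the two polynomials forming $-\Phi-J|x_d|$ are strict subsolutions.

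In (i), a negative minimum of $v+\Phi+\eta$ would be attained in $D\setminus\Pi$. A stencil centred there does not cross $\Pi$. So a strict subsolution would touch $u$ from below, which is impossible.

In (ii), $\Phi-J|x_d|=\min\{P_+,P_-\}$ because $J\ge L$. A positive maximum of $v-\Phi-\eta$ would be attained at a point of $D$ where $u$ is a subsolution. One of $P_\pm$, plus a constant, would touch $u$ from above there, which is again impossible.

Evaluating at $\bar z$ proves both claims. □

## 3 Regularity Analysis

### 3.1 Blow-ups of thin obstacle solutions

The limiting problem at the kink is

$$v_t\ge F(D^2v),\qquad v\ge0\ \text{ on }\Pi,\qquad v_t=F(D^2v)\ \text{ outside }\Pi\cap\{v=0\}.\tag{3.1}$$

**Lemma 3.1.** *Let $F$ satisfy (1.3), and let $v$ solve (3.1) in some $Q_R$ with $v(0)=0$. Then there are $p\in\mathbb R$, $J\ge0$ and $r_j\downarrow0$ such that*
$$\big\|v-px_d+J|x_d|\big\|_{Q_{r_j}}=o(r_j).$$

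*Proof.* After rescaling, $v$ is a bounded solution in $Q_1$. Constants may depend on $v$.

*Step 1: $v$ is Lipschitz in $(x',t)$.* Let $\zeta=(y',0,s)$ be small with $s\le0$, and put $v^\zeta=v(\cdot+\zeta)$. At a point of $\Pi$ where $v^\zeta>v$ we have $v^\zeta>0$. Hence $v^\zeta$ solves (2.1) throughout the open set $\{v^\zeta>v\}$. By (F3),

$$w=[v^\zeta-v]_+\quad\text{satisfies}\quad w_t\le\mathcal M^+(D^2w),\tag{3.2}$$

also across $\Pi$. The same holds for $[v-v^\zeta]_+$.

The estimate in (F3), applied away from $\Pi$, gives $|v^\zeta-v|\le C|\zeta||x_d|^{-2}$ in $Q_{1/2}\setminus\Pi$. Since $|x_d|^{-1/2}$ is integrable, (F2) with exponent $1/4$ yields

$$|v^\zeta-v|\le C|\zeta|\quad\text{in }Q_{1/4}.\tag{3.3}$$

*Step 2: blow-ups exist.* Lemma 2.4(i) gives $v\ge-L|x_d|$ in $Q_{1/2}$. For small $r$, apply (F1) to $v+2Lr$, whose value at the origin is $2Lr$. We obtain $\langle[v]_+\rangle_{p_0,Q_r^-}\le Cr$. By (3.3), the same bound holds on $Q_r$. Since $[v]_+$ is a subsolution, (F2) now gives $|v|\le Cr$ in $Q_{r/2}$.

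The functions $v_r(x,t)=v(rx,r^2t)/r$ are therefore locally bounded, uniformly in $r$. They solve $0$-flat problems with obstacle $-L|x_d|$. By Lemma 2.3, $v_{r_j}\to v_0$ uniformly in $Q_2$ for some $r_j\downarrow0$. The limit is a supersolution of an equation of type (2.1), and a solution off $\Pi$. It satisfies $v_0(0)=0$ and $v_0\ge0$ on $\Pi$. By (3.3), it is independent of $t$.

*Step 3: $v_0$ is independent of $x'$.* We may assume $d\ge2$. Let $\Lambda(r)$ be the Lipschitz constant of $v$ with respect to $x'$ in $Q_r$. It is finite by (3.3), and it decreases to a limit $\Lambda_0$ as $r\downarrow0$. Suppose that $\Lambda_0>0$.

Choose unit vectors $n_j\perp e_d$, numbers $\kappa_j>0$ and points $z_j$ such that $z_j$ and $z_j+(\kappa_jn_j,0)$ lie in $Q_{r_j/j}$ and
$$G_j(x,t):=\frac{v(x+\kappa_jn_j,t)-v(x,t)}{\kappa_j}$$
satisfies $G_j(z_j)\ge\Lambda_0-1/j$. By (3.2), $\Lambda(3r_j)-[G_j]_+$ is a nonnegative supersolution in $Q_{2r_j}$, in the sense of (F1) with $\eta=0$. Its value at $z_j$ tends to zero.

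By (F1), $G_j(r_jx,r_j^2t)\to\Lambda_0$ in measure on $Q_1^-$. These functions are bounded, so they converge in $L^1$. They are also difference quotients of $v_{r_j}$, with steps $\kappa_j/r_j\to0$. Passing to a subsequence with $n_j\to n$, we obtain $\partial_nv_0=\Lambda_0$ in $B_1$ in the sense of distributions.

Thus $v_0(-n/2)=-\Lambda_0/2<0$, although $-n/2\in\Pi$. This contradiction shows that $\Lambda_0=0$.

We conclude that $v_0$ depends only on $x_d$. By uniform ellipticity it is concave, and linear on each half-line. Hence $v_0=px_d-J|x_d|$ with $J\ge0$. □

### 3.2 The Hölder estimate

A *wedge* is a function $w=m-A|n\cdot x-\beta|$, where $m$ is affine, $A\ge0$ and $|n|=1$. On a mesh we require $n=e_d$ and $\beta\in h\mathbb Z$. Define
$$\mathcal W(w)=\{\ell+sw:\ \ell\text{ affine},\ 0\le s\le1\}=\{\ell-J|n\cdot x-\beta|:\ \ell\text{ affine},\ 0\le J\le A\}.$$
The next lemma turns Lemma 3.1 into a uniform improvement. It allows arbitrarily large $A$, because the rescaled kink becomes steeper at each step of the iteration.

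**Lemma 3.2.** *There is $\delta=\delta(d,\nu)\in(0,1/16)$ with the following property. Let $u$ solve a $\delta$-flat problem in $Q_1$, with $\|\psi-w\|_{Q_1}\le\delta$ for a wedge $w$. Suppose that $W\in\mathcal W(w)$ satisfies*
$$\|u-W\|_{Q_1}\le1,\qquad\|b\|\operatorname{Lip}_{\mathbb R^d}W\le\delta .$$
*Then $\|u-W'\|_{Q_\theta}\le\theta/8$ for some $\theta\in[8\delta,1/2]$ and some $W'\in\mathcal W(w)$.*

*Proof.* Take counterexamples with $\delta_j\to0$, all continuous or all discrete. It suffices to find one $\theta\in(0,1/2]$ for which the conclusion holds along a subsequence. We pass to subsequences freely. After a rotation in the continuous case, $n_j=e_d$.

Suppose first that $|\beta_j|\ge R$ for some $R\in(0,1)$. Then $w_j$ and $W_j$ are affine in $Q_R$. By Lemma 2.3(ii), $u_j-W_j$ converges there to a solution $v$ of (2.1). By (F3), $\|v-\ell\|_{Q_\theta}=o(\theta)$ for an affine $\ell$, and we take $W_j'=W_j+\ell$.

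We may thus assume $\beta_j\to0$. Translate the kink to $\Pi$. It is now enough to obtain the error $\theta/8$ on $Q_{2\theta}$. Subtracting an affine function, we arrange that $W_j=-J_j|x_d|$ with $0\le J_j\le A_j$. The problems remain $C\delta_j$-flat, and $J_j\|b_j\|\le\delta_j$.

Since $u_j\ge\psi_j$, the wedge $g_j=w_j+J_j|x_d|$ is at most $2$ in $B_{3/4}$. It is affine along each ray from the origin. We distinguish three cases.

- **$g_j(0)\to-\infty$.** Then $g_j(x)=\frac13g_j(0)+\frac23g_j(3x/2)\to-\infty$ uniformly in $B_{1/2}$, so there is eventually no contact in $Q_{1/2}$. If $J_j\to\infty$, Lemma 2.3(ii) applied to $u_j/J_j$ would make $-|x_d|$ a solution of (2.1), contrary to (F3). So the $u_j$ are bounded and converge to a solution of (2.1). An affine $W_j'$ gives the conclusion.

In the other two cases $g_j(0)$ is bounded. The affine functions $g_j(x',0)$ then have bounded coefficients, and we subtract them from $u_j$, $\psi_j$ and $w_j$. For some $M$ we now have
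$$w_j=p_jx_d-A_j|x_d|,\qquad w_j+J_j|x_d|\le M|x_d|,\qquad\big|u_j+J_j|x_d|\big|\le M .$$
Let $L$ be the constant of Lemma 2.4, which we apply with $\eta=\delta_j$.

- **$J_j$ is bounded.** Put $\hat J_j=0$ and $v_j=u_j$. Lemma 2.4(i) gives $v_j\ge-L'|x_d|-\delta_j$ in $Q_{1/2}$ for some $L'$. So $v_j$ also solves the problem with obstacle $\max\{\psi_j,-L'|x_d|-\delta_j\}$. This obstacle is within $\delta_j$ of $\max\{w_j,-L'|x_d|\}$, which is uniformly Lipschitz.

  By Lemma 2.3(i), $v_j$ converges to a supersolution $v$ of (2.1). It is nonnegative on $\Pi$, and it solves the equation near the points of $\Pi$ where it is positive. By Lemma 2.3(ii), it also solves the equation off $\Pi$. Thus $v$ solves (3.1).

- **$J_j\to\infty$.** Put $\hat J_j=J_j-2L$ and $v_j=u_j+\hat J_j|x_d|$. Both parts of Lemma 2.4 apply and give
$$-3L|x_d|-\delta_j\le v_j\le-L|x_d|+\delta_j\quad\text{in }Q_{1/2}.$$
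  On each side of $\Pi$, Lemma 2.3(ii) gives convergence to a solution $v$ of (2.1). The displayed bounds make the convergence locally uniform across $\Pi$, with $v=0$ on $\Pi$ and $v\le-L|x_d|$. No smooth function can touch $v$ from below on $\Pi$. So $v$ again solves (3.1).

If $v(0)>0$, we are in the second case and an affine $W_j'$ suffices. Otherwise, Lemma 3.1 provides $p$, $J\ge0$ and a small $\theta$ with
$$\big\|v-px_d+J|x_d|\big\|_{Q_{2\theta}}\le\theta/16 .$$

It remains to respect the bound on the size of the kink. Let $A_j-\hat J_j\to A_\infty\in[0,\infty]$. The obstacle constraint gives
$$v_j(x',x_d,t)+v_j(x',-x_d,t)\ge-2(A_j-\hat J_j)|x_d|-2\delta_j .$$
Passing to $v$ and then to its blow-up, we get $J\le A_\infty$. Hence
$$W_j'=px_d-\min\{\hat J_j+J,\,A_j\}\,|x_d|$$
belongs to $\mathcal W(w_j)$, and $u_j-W_j'\to v-px_d+J|x_d|$ uniformly in $Q_{2\theta}$. This is the required contradiction. □

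We can now prove the main estimate.

**Theorem 3.3.** *Assume (A) and (B). There are $\alpha=\alpha(d,\nu,\gamma)\in(0,\gamma]$ and $C,h_0>0$, the last two depending also on $K$ and $\omega$, with the following property. If $u$ solves (1.1) in $Q_1$ and $|u|\le K$, then*

$$\inf_{\ell\ \mathrm{affine},\ 0\le s\le1}\|u-\ell-s\psi\|_{Q_r(z)}\le Cr^{1+\alpha}\qquad(z\in Q_{1/2},\ 0<r\le1/8).\tag{3.4}$$

*The same holds for a solution of Problem 1.1 bounded by $K$, provided that $h,\tau\le h_0$, $z$ is a node and $r\ge h$.*

*Proof.* Take $\delta$ from Lemma 3.2, and choose $0<\alpha\le\min\{\gamma,1/2\}$ with $(8\delta)^\alpha\ge1/2$. Fix $z=(x,t)\in Q_{3/4}$.

On each $Q_r(z)$, the obstacle is within $9Kr^{1+\gamma}$ of a $K$-Lipschitz wedge. For (1.1), take the minimum of the affine Taylor polynomials of $\psi_1,\psi_2$ at $z$. On a mesh, expand at the projection of $z$ onto $\Pi$ if $Q_r(z)$ meets $\Pi$, and use a single Taylor polynomial otherwise.

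For small $r_0$ and large $N\ge K$ we construct radii with $r_{i+1}/r_i\in[8\delta,1/2]$, affine functions $\ell_i$ and numbers $s_i\in[0,1]$ such that

$$\|u-\ell_i-s_i\psi\|_{Q_{r_i}(z)}\le Nr_i^{1+\alpha},\qquad|D\ell_i|\le C_1Ni,\tag{3.5}$$

where $C_1=C_1(d,\nu)$. We start with $\ell_0=0$ and $s_0=0$, which is allowed if $N\ge Kr_0^{-2}$.

Suppose that (3.5) holds. Write $r=r_i$, let $w$ be the wedge for $Q_r(z)$, and put $W=\ell_i+s_iw$. Absorb $-c^qu$ into $f^q$, rescale $Q_r(z)$ to $Q_1$, and divide $u,\psi,w,W$ by $2Nr^{1+\alpha}$. Marking the rescaled objects by tildes, we have
$$\|\tilde\psi-\tilde w\|_{Q_1}+\operatorname{osc}\tilde f^q+|\tilde H[0]|\le\frac CN,\qquad \|\tilde b\|(1+\operatorname{Lip}\tilde W)\le C(1+i)r^{1/2}\le C'r_0^{1/2}.$$
The leading coefficients oscillate by at most $\omega(3r_0)$.

Fix $r_0$ small and then $N$ large. Lemma 3.2 applies, provided on a mesh that $h/r\le\delta$ and $\tau/r^2\le\delta$. In the original variables it gives $r_{i+1}=\theta r$ and $W'=\ell_{i+1}+s_{i+1}w$, with
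$$\|u-\ell_{i+1}-s_{i+1}\psi\|_{Q_{\theta r}(z)}\le2Nr^{1+\alpha}\Big(\frac\theta8+\delta\Big)\le\frac\theta2Nr^{1+\alpha}\le N(\theta r)^{1+\alpha}.$$
Moreover $\|W'-W\|_{Q_{\theta r}(z)}\le4Nr$ and $\operatorname{Lip}w\le N$, so $|D\ell_{i+1}-D\ell_i|\le C_1N$. This closes the induction.

We have proved (3.4) for (1.1). On a mesh we have proved it for $r\ge\max\{h,\sqrt\tau\}$, at all nodes of $Q_{3/4}$.

Now let $\sqrt\tau>h$ and $z\in Q_{1/2}$, and suppose that the induction stopped because $r_i^2<\tau/\delta$. The estimate with $r=2\sqrt\tau$, together with (B), gives $|\partial_\tau u|\le C\tau^{(\alpha-1)/2}$ in $Q_{3/4}$.

Freeze $u$ and the data at the time level $t$, and absorb $-\partial_\tau u$ into $f^q$. This gives a time-independent solution of Problem 1.1, for which the time step can be taken arbitrarily small. At radii $r\le r_i$, the additional rescaled source is at most $C(r/\sqrt\tau)^{1-\alpha}/N$. After one fixed enlargement of $N$, the induction therefore continues until $r<h/\delta$. For $r\le\sqrt\tau$ the cylinder $Q_r(z)$ contains only the level $t$, so (3.4) follows. □

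The gradient estimate is a consequence. Call a relatively closed set $\Omega\subset Q_1$ a *regular side* if two conditions hold:

- $\psi=\psi_i$ on $\Omega$ for one index $i$;
- there is $r_1>0$ such that, for $(x,t)\in\Omega\cap Q_{1/2}$ and $r\le r_1$, the slice of $\Omega$ at time $t$ contains a ball of radius $r/8$ inside $B_r(x)$.

The two half-cylinders in the mesh part of (B) are regular sides. So are the sets $\{\psi=\psi_i\}$ when the kink is *transversal*, meaning that $|D\psi_1-D\psi_2|$ is bounded away from zero on $\{\psi_1=\psi_2\}$. Indeed, if $B_{r/4}(x)$ contains a point of the kink, move from that point a distance $r/2$ along the inward normal and use (B). Otherwise $B_{r/4}(x)$ itself lies in the slice.

**Theorem 3.4.** *Let $u$ solve (1.1) as in Theorem 3.3, and let $\Omega$ be a regular side. Then $u|_\Omega$ has a bounded spatial gradient $G$ on $\Omega\cap Q_{1/2}$. For $z=(x,t)$ and $z'=(y,s)$ in this set, with $\rho=\rho(z,z')$,*
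$$|u(z')-u(z)-G(z)\cdot(y-x)|\le C\rho^{1+\alpha},\qquad|G(z)-G(z')|\le C\rho^\alpha .$$
*Here $C$ depends also on $r_1$.*

*Proof.* By (3.4) and (B), $u$ is within $Cr^{1+\alpha}$ of an affine function $\ell_{z,r}$ on $\Omega\cap Q_r(z)$. The ball condition gives $|D\ell_{z,r}-D\ell_{z,r/2}|\le Cr^\alpha$. Summing over dyadic radii, we obtain an affine $\ell_z$ with
$$\|u-\ell_z\|_{\Omega\cap Q_r(z)}\le Cr^{1+\alpha}.$$
Put $G(z)=D\ell_z$. This is bounded, so we may assume that $\rho$ is small.

If $s\le t$, then $Q_\rho(z')\subset Q_{2\rho}(z)$. The first inequality follows at once, and the second follows by comparing $\ell_z$ with $\ell_{z'}$ on $\Omega\cap Q_\rho(z')$. For $s>t$, exchange the points and use the second inequality. □

**Corollary 3.5.** *Let $H$ satisfy (A); for example, let $H[u]=F(D^2u)$ with any $F$ satisfying (1.3). Let $\phi(x',t)$, $D\phi$, $D^2\phi$ and $\phi_t$ be continuous and bounded. Suppose that $u$ is a bounded supersolution of $u_t=H[u]$ in $Q_1$, that $u\ge\phi$ on $\Pi$, and that the equation holds outside $\Pi\cap\{u=\phi\}$. Then $u$ satisfies the estimates of Theorem 3.4 in each of $Q_{1/2}\cap\{\pm x_d\ge0\}$, with $\alpha=\alpha(d,\nu)$.*

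*Proof.* Subtract $\phi$ and rescale a small cylinder centred on $\Pi$, so that Lemma 2.4(i) applies with $J=\eta=0$. It gives $u\ge\phi-L'|x_d|$ near the centre. There $u$ solves (1.1) with
$$\psi=\min\{\phi-L'x_d,\ \phi+L'x_d\}.$$
Away from $\Pi$ it solves (1.1) with a low constant obstacle. Apply Theorem 3.4 with $\gamma=1$ and a covering argument. □

**Corollary 3.6.** *For $t>0$, the delta of any solution of the butterfly problem (1.1)–(1.2) is locally Hölder continuous on each side of the hyperplane $n\cdot x=(E_1+E_2)/2$, up to that hyperplane.*

*Proof.* Near an outer strike, $\psi=[m]_+$ for a nonconstant affine $m$. Suppose that $u=\psi$ at a point where $m=0$. Then $m/2+jm^2$ touches $u$ from below for every $j$, which contradicts the supersolution inequality. So the obstacle is inactive near the outer strikes. Elsewhere it is locally affine or a transversal minimum of two affine functions. Theorem 3.4 applies after localization. □

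## 4 Deltas of the Discrete and Penalized Systems

The power penalty approximation of [22], with $k,\lambda>0$, takes the following form here.

**Problem 4.1.** Find a mesh function $U_\lambda$ such that
$$\partial_\tau U_\lambda-H_h[U_\lambda]=\lambda[\psi-U_\lambda]_+^{1/k}.$$

We impose Problems 1.1 and 4.1 on a finite set $\mathcal N$ of nodes containing those of $Q_1$, and assume that the bounds in (A) hold on $\mathcal N$. At the other nodes of the stencils, $U$ and $U_\lambda$ take the same prescribed values, not less than $\psi$. We write $\partial_\xi u$ for the one-sided derivative of $u$ in the direction $\xi$.

**Theorem 4.2.** *Assume (A) and (B), including their mesh parts. Let $u$ and $U$ solve (1.1) and Problem 1.1, with $|u|,|U|\le K$ in $Q_1$. Put $\varepsilon_h=\|U-u\|_{Q_1}$. For sufficiently small $h$ and $\tau$ and every $\xi\in\Xi$,*

$$\|D_\xi U-\partial_\xi u\|_{Q_{1/4}}\le C\big(h^\alpha+\varepsilon_h^{\alpha/(1+\alpha)}\big).\tag{4.1}$$

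*If $\psi$ is also bounded and Lipschitz in $(x,t)$ on the computational domain, then a solution of Problem 4.1 satisfies*

$$\|D_\xi U_\lambda-\partial_\xi u\|_{Q_{1/4}}\le C\big(h^\alpha+\varepsilon_h^{\alpha/(1+\alpha)}+\lambda^{-k}h^{-k-1}\big).\tag{4.2}$$

*The constants are independent of $h$, $\tau$ and $\lambda$.*

*Proof.* Fix a node $z=(x,t)\in Q_{1/4}$. The segment from $x$ to $x+h\xi$ lies in a closed half-space $\Omega$ bounded by $\Pi$. Put $r_h=2\sqrt d\,h$.

For $r_h\le r\le1/8$, Theorem 3.3 and (B) give affine functions $\ell_r$ with $\|U-\ell_r\|_{\Omega\cap Q_r(z)}\le Cr^{1+\alpha}$. An affine function bounded by $\eta$ on the nodes of this set has gradient at most $C\eta/r$. Starting from $r_h$ and summing over dyadic radii, we get
$$|D_\xi U(z)-\xi\cdot D\ell_r|\le Cr^\alpha .$$
By Theorem 3.4, $|D\ell_r-G(z)|\le C(r^\alpha+\varepsilon_h/r)$ and $\partial_\xi u(z)=\xi\cdot G(z)$. Choosing the admissible $r$ closest to $\varepsilon_h^{1/(1+\alpha)}$ proves (4.1).

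A positive maximum of $\psi-U_\lambda$ is attained in $\mathcal N$. At that node, monotonicity of the scheme and the Lipschitz bound give
$$\lambda(\psi-U_\lambda)^{1/k}\le\partial_\tau\psi-H_h[\psi]\le C/h .$$
Thus $\psi-U_\lambda\le\eta:=(C/(\lambda h))^k$.

It follows that $U_\lambda+\eta$ is a supersolution of Problem 1.1, while $U_\lambda$ is a subsolution. A subsolution minus a supersolution cannot have a positive maximum in $\mathcal N$, as one sees at the earliest time level where it is attained. Therefore $U_\lambda\le U\le U_\lambda+\eta$. Hence $|D_\xi U_\lambda-D_\xi U|\le\eta/h$, and (4.2) follows. □

When the boundary value problem satisfies a strong comparison principle, $\varepsilon_h\to0$ by [4]. Rates for stationary controller–stopper problems are given in [13].

## 5 Examples

Three examples, all verified analytically, show the limits of these results. The first concerns the exponent, the second the obstacle, and the third the penalty parameter.

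**Example 5.1.** Consider two factors whose correlation is known only to lie in $[-\varrho_0,\varrho_0]$, where $0\le\varrho_0<1$:
$$H[u]=\min_{|\varrho|\le\varrho_0}(u_{11}+2\varrho u_{12}+u_{22})=u_{11}+u_{22}-2\varrho_0|u_{12}|,\qquad\psi=-2|x_2| .$$
Let $\vartheta=\arccos\varrho_0$, $\beta=\vartheta/\pi$ and $\zeta=x_1+e^{i\vartheta}|x_2|$, with $\arg\zeta\in[0,\pi]$. We use the classical profile of the mixed Dirichlet–oblique derivative problem,
$$u=-\operatorname{Im}\big(e^{-i\vartheta}\zeta^{1+\beta}\big).$$

For $x_2>0$ we have $u_{11}+u_{22}-2\varrho_0u_{12}=0$ and
$$u_2=-(1+\beta)\operatorname{Im}\zeta^\beta,\qquad u_{12}=-\beta(1+\beta)\operatorname{Im}\zeta^{\beta-1}\ge0 .$$
On the positive $x_1$-axis, $u=x_1^{1+\beta}\sin\vartheta$ and $u_2=0$, so $u$ is $C^2$ across it. Hence $H[u]=0$ off the closed negative axis.

On the negative axis $u$ vanishes and has a concave corner. At the origin it is negative of order $|x|^{1+\beta}$ along some rays. No smooth function touches it from below at any of these points. Finally, $|u_2|<2$ in $B_1$, so $u\ge\psi$ there.

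Thus $u$ is a stationary solution of (1.1) in $B_1$. Its one-sided gradient has Hölder exponent exactly
$$\beta=\frac{\arccos\varrho_0}{\pi}.$$
In this model, any uncertainty in the correlation lowers the linear exponent $1/2$, and the exponent tends to zero as $\varrho_0\to1$. So $\alpha$ must depend on $\nu$, even for concave operators with two controls.

**Example 5.2.** Let $d=2$, let $H$ be the Laplacian, and let $\psi=\min_{i\le3}p_i\cdot x$, where the $p_i$ are unit vectors at mutual angles $2\pi/3$. Then $\psi\le-|x|/2$. For $0<\epsilon<1/4$, let $u_\epsilon$ be the stationary solution in $B_1$ with boundary value $-\epsilon$. It satisfies $-\epsilon\le u_\epsilon\le0$ and $u_\epsilon(0)=0$.

Suppose that the gradients had a common modulus of continuity on each of the three sectors of $B_{1/2}$. They would then tend to zero uniformly as $\epsilon\to0$. For small $\epsilon$ the origin would be the only contact point. But a bounded harmonic function in the punctured disc with boundary value $-\epsilon$ is constant, which contradicts $u_\epsilon(0)=0$.

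The estimate of Theorem 3.4 therefore fails for a minimum of three functions.

**Example 5.3.** Let $d=1$, $H[u]=u_{xx}$ and $\psi=-|x|$ on $[-1,1]\times[-1,0]$, with initial and boundary values $\psi$. Let $1/h\ge32$ and $1/\tau$ be integers. Then $u=U=\psi$, so $\varepsilon_h=0$.

By comparison, $y=\psi-U_\lambda$ lies in $[0,1]$ and is nondecreasing in $t$. It satisfies
$$\partial_\tau y-\Delta_{e_1}y+\lambda y^{1/k}=\frac2h\,\mathbf 1_{\{x=0\}} .$$
Let $\epsilon$ be the largest error of the difference quotients in $Q_{1/4}$, and suppose that $\epsilon\le1/4$. Then $|\Delta_{e_1}y|\le1/(2h)$ there.

At some time level in $Q_{1/4}$ we have $\partial_\tau y(0,t)\le16$. At that level the equation gives
$$y(0,t)\ge(\lambda h)^{-k},\qquad y(h,t)\le(2\lambda h)^{-k}.$$
Since $\epsilon h\ge y(0,t)-y(h,t)$, in all cases
$$\epsilon\ge\min\big\{1/4,\ (1-2^{-k})\lambda^{-k}h^{-k-1}\big\}.$$
The penalty term in (4.2) is therefore sharp. In this example the penalized deltas converge uniformly in $Q_{1/4}$ if and only if $\lambda^kh^{k+1}\to\infty$.

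## 6 Conclusions

For uniformly parabolic Bellman and Isaacs complementarity problems, we have proved an interior Hölder estimate for the gradient on each side of a transversal concave kink. This removes the convexity assumption from the $C^{1,\alpha}$ theory of the fully nonlinear thin obstacle problem, and it covers the buyer's price of an American basket butterfly under uncertain volatility.

For nondegenerate monotone nearest-neighbour schemes aligned with the kink, the estimate is uniform in the mesh. The computed deltas then converge whenever the prices do. The power penalty method preserves this convergence when $\lambda\gg h^{-1-1/k}$, and this condition cannot be weakened.

The exponent $\alpha$ comes from compactness and is not explicit. Its optimal value, and the regularity of the exercise boundary within the kink, are not determined here.

## References

[1] J. Andersson and H. Mikayelyan, $C^{1,\alpha}$ regularity for solutions to the $p$-harmonic thin obstacle problem, *Int. Math. Res. Not.* (2011) 119–134.

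[2] I. Athanasopoulos and L.A. Caffarelli, Optimal regularity of lower dimensional obstacle problems, *Zap. Nauchn. Sem. POMI* 310 (2004) 49–66.

[3] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987) 803–847.

[4] G. Barles and P.E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991) 271–283.

[5] L.A. Caffarelli, Further regularity for the Signorini problem, *Comm. Partial Differential Equations* 4 (1979) 1067–1075.

[6] L.A. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, *Ann. of Math.* 130 (1989) 189–213.

[7] H. Chang-Lara and D. Kriventsov, Further time regularity for fully non-linear parabolic equations, *Math. Res. Lett.* 22 (2015) 1749–1766.

[8] G. Chatzigeorgiou, Regularity for the fully nonlinear parabolic thin obstacle problem, *Commun. Contemp. Math.* 24 (2022).

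[9] M. Colombo, X. Fernández-Real and X. Ros-Oton, Optimal regularity for the fully nonlinear thin obstacle problem, arXiv preprint, 2021.

[10] X. Fernández-Real, $C^{1,\alpha}$ estimates for the fully nonlinear Signorini problem, *Calc. Var. Partial Differential Equations* 55 (2016): 94.

[11] S.D. Howison, C. Reisinger and J.H. Witte, The effect of nonsmooth payoffs on the penalty approximation of American options, *SIAM J. Financial Math.* 4 (2013) 539–574.

[12] H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, *J. Differential Equations* 83 (1990) 26–78.

[13] E.R. Jakobsen, On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations, *Asymptot. Anal.* 49 (2006) 249–273.

[14] K. Jung, J. Oh and N. Woo, American condor contracts with a cash component: a variational inequality approach, arXiv:2609.25105, 2026.

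[15] S. Koike, A. Święch and S. Tateyama, Weak Harnack inequality for fully nonlinear uniformly parabolic equations with unbounded ingredients and applications, *Nonlinear Anal.* 185 (2019) 264–289.

[16] E. Milakis and L. Silvestre, Regularity for the nonlinear Signorini problem, *Adv. Math.* 217 (2008) 1301–1312.

[17] N. Nadirashvili and S. Vlăduţ, Singular viscosity solutions to fully nonlinear elliptic equations, *J. Math. Pures Appl.* 89 (2008) 107–113.

[18] X. Ros-Oton and J. Serra, The structure of the free boundary in the fully nonlinear thin obstacle problem, *Adv. Math.* 316 (2017) 710–747.

[19] N.N. Uraltseva, Regularity of solutions of variational inequalities, *Russian Math. Surveys* 42 (1987) 191–219.

[20] L. Wang, On the regularity theory of fully nonlinear parabolic equations I, II, *Comm. Pure Appl. Math.* 45 (1992) 27–76, 141–178.

[21] A. Zahl, Free boundary regularity for non-convex fully nonlinear Alt–Phillips problems, arXiv:2608.01508, 2026.

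[22] K. Zhang, X.Q. Yang and S. Wang, A penalty-based method for solving a discrete HJB complementarity problem, *Pac. J. Optim.* 20 (2024) 99–117.
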